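# Running Out of Stable Points in Multi-Round Value Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Round Value Factorization (MRVF) clips the payoff at the value of the previous greedy action, which makes every inferior action unstable. It therefore reaches the optimum if each round converges to a stable point. We ask whether clipping leaves any stable point to converge to. On large random games, it eventually does not. With $n$ agents, two actions each and independent Gaussian payoffs, ideal QMIX has only $O(n\log n)$ stable points among the $2^n$ joint actions, and any two differ in at least $n/2-O(\log n)$ components. Clipping exhausts them. With high probability, every sequence of converged rounds stays below payoff $9\sqrt{\ln n}$, whereas the optimum is about $1.18\sqrt n$. This holds for any number of rounds, any initialization and any exploration rates. For any fixed number of actions, adding a weak additive component to the payoff leaves no improving stable point after the first round.

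## 1. Introduction

Monotonic value factorization, as in QMIX (Rashid et al., 2018), lets cooperating agents maximize a joint value by maximizing individual ones. Its loss depends on the current greedy action through the exploration policy. Tao et al. (2026) model training as a dynamical system on greedy actions and call its fixed points *stable points*. They attribute poor performance to suboptimal stable points and design MRVF to remove them.

Their guarantee has two parts. Actions with the lowest target value are unstable when exploration is small (their Theorem 5.3), and a sequence that keeps improving reaches the optimum (their Theorem 5.2). To combine the two, every round must have a stable point. **We show that this requirement fails on almost all large Gaussian games with binary actions.**

**1) Within a round, stable points are scarce.** Extra weight on the greedy action is too weak to hold it in place against the fluctuations of the other payoffs. A stable point must therefore give the best fit in a Hamming ball of radius almost $n/2$. Such points form an error-correcting code, which is necessarily small (Theorem 4.1).

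**2) Across rounds, they run out.** Whether an action gives the best fit in its ball hardly depends on its own payoff. Once clipping leaves an inverse-polynomial fraction of the actions, it is unlikely to leave a codeword. MRVF then stops while exponentially many better actions remain (Theorem 5.1). With weak main effects, it stops after one round for any fixed number of actions (Theorem 5.2).

## 2. Related Work

**Stability of value factorization.** The closest works are Tao et al. (2026) and GVR (Wan et al., 2022), where the corresponding objects are called self-transition nodes. Both aim to eliminate suboptimal fixed points. Wang et al. (2021) prove that linear factorization has a fixed point representing the optimal policy when decentralized exploration is small enough. We know of no earlier result that counts the stable points of ideal QMIX on random games.

**Suboptimality of QMIX.** Mahajan et al. (2019) and Rashid et al. (2020) construct games on which a single monotonic fit has a suboptimal greedy action. The latter paper introduces the exact least-squares operator underlying ideal QMIX. Such examples leave open whether repeated clipping repairs the fit. Our results cover random games and arbitrarily many rounds.

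**Random landscapes.** Independent payoffs on the binary cube have $2^n/(n+1)$ local optima on average (Kauffman & Levin, 1987). These are the pure Nash equilibria of the game, so stable points are far rarer than equilibria. An additive function plus independent noise is known as a rough Mount Fuji landscape (Neidhart et al., 2014).

**Proof techniques.** Ideal QMIX is weighted isotonic regression with unknown permutations, a model studied statistically by Pananjady & Samworth (2022). We break near-ties with a random linear term, following the isolation arguments of Mulmuley et al. (1987) and Beier & Vöcking (2006). The coding bound we use is classical: it is a form of McEliece's bound from Delsarte's method (MacWilliams & Sloane, 1977, Chapter 17).

## 3. Background

### 3.1. Random One-Step Games

There are $n$ agents with $m$ actions each. The joint action space $\mathcal U$ has size $N=m^n$, and the common payoff is $Q:\mathcal U\to\mathbb R$. We write $Z$ for a payoff with independent standard Gaussian entries, and $p(t)=\Pr[Z(u)>t]$.

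Throughout, $m\ge2$ is fixed, and *with high probability* means with probability tending to one as $n\to\infty$. Norms and inner products on $\mathbb R^{\mathcal U}$ are unnormalized, and $a_+=\max\{a,0\}$.

### 3.2. Ideal QMIX and Stable Points

An *order* $\sigma$ ranks each agent's actions from $1$ (best) to $m$. Write $x\succeq_\sigma y$ if every component of $x$ is ranked at least as well as that of $y$. A function $q$ is *$\sigma$-monotone* if $x\succeq_\sigma y$ implies $q(x)\ge q(y)$. The outputs of monotonic mixing functions are exactly the functions that are monotone for some order. The greedy action is the top element of that order.

Let $f$ be the target and $\tilde u$ the current greedy action. Centralized $\epsilon$-greedy exploration plays $\tilde u$ with probability $1-\epsilon$ and a uniform joint action otherwise. Up to a positive factor, the loss is

$$L_{\tilde u}(q)=\|q-f\|^2+\lambda\,\big(q(\tilde u)-f(\tilde u)\big)^2,\qquad \lambda=\frac{N(1-\epsilon)}{\epsilon}.\tag{1}$$

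Ideal QMIX minimizes (1) over all pairs $(\sigma,q)$ with $q$ $\sigma$-monotone.

**Definition 3.1** (Stable point; Tao et al., 2026). An action $u$ is *stable* if some minimizer of $L_u$ has greedy action $u$. It is *strongly stable* if every minimizer does.

### 3.3. Multi-Round Value Factorization

MRVF first fits $Q$. Each later round fits $(Q-t)_+$, where the *threshold* $t$ is the payoff of the preceding greedy action. Adding a constant to the target does not affect stability, so we use $f_t=\max\{Q,t\}$, with $t=-\infty$ in the first round.

Let $S(t)$ be the set of actions that are stable for $f_t$ under at least one $\epsilon\in(0,1]$. An action $u$ is *improving* if $Q(u)>t$.

**Definition 3.2** (Run). A *run* is a sequence $u^1,\dots,u^K$ with strictly increasing payoffs such that $u^1\in S(-\infty)$ and $u^{k+1}\in S(Q(u^k))$ for $k<K$.

Runs include all executions of MRVF in which the accepted rounds converge. The exploration rate and the initialization may change between rounds and may be chosen with full knowledge of $Q$.

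## 4. The Scarcity of Stable Points

### 4.1. A Round without a Stable Point

$$
\text{(a)}\ \ \begin{array}{|c|c|c|c|}\hline 0&1&1&1\\\hline 1&0&0&0\\\hline 1&0&0&0\\\hline 1&0&0&0\\\hline\end{array}
\qquad\qquad
\text{(b)}\ \ \begin{array}{|c|c|c|c|}\hline \mathbf 1&1&1&1\\\hline 1&0&0&0\\\hline 1&0&0&0\\\hline 1&0&0&0\\\hline\end{array}
$$

*Table 1. (a): A target with no stable point for $\epsilon\le1/2$. (b): A monotone fit, with its greedy action in bold.*

In Table 1, the zero entries are unstable for $\epsilon\le1/2$ (Lemma B.1). Now take $\tilde u=(1,2)$. A fit with this greedy action places column 2 above column 1, so it loses at least $1/2$ in each of the last three rows. The fit in (b) has loss $1$. Hence $(1,2)$ is unstable, and by symmetry so is every positive entry. The greedy action changes at every transition.

### 4.2. Stable Points of a Random Game

The obstacle in Table 1 is that the other entries prefer an order whose top has a low payoff. In a random binary game, this preference is very strong.

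An order whose top is at Hamming distance $d$ from $u$ can accommodate $u$ by raising $2^d$ entries. Meanwhile, the losses of different orders fluctuate by about $2^{n/2}$. So $u$ must compete with essentially all orders within distance $n/2$, however large $\lambda$ is.

**Theorem 4.1.** *Let $m=2$ and $Q=Z$. Let $t\in[-\infty,n^{1/8}]$ be deterministic, and put $p=p(t)$.*

1. *With high probability, any two points of $S(t)$ have Hamming distance at least $n/2-12\log_2(n/p)$, and $|S(t)|\le192\,n\log_2(n/p)$.*
2. *The probability that $S(t)$ contains an improving action is $O\big(pn\log(n/p)\big)$.*

*In particular, if $\sqrt{3\ln n}\le t\le n^{1/8}$, then with high probability the round has no stable point for any $\epsilon\le1/2$.*

## 5. The Breakdown of Multi-Round Value Factorization

### 5.1. Every Run Ends Far from the Optimum

Theorem 4.1 treats a fixed threshold. MRVF chooses its thresholds from the payoff itself, and each new threshold can create new stable points. The next theorem controls all of these choices at once.

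**Theorem 5.1.** *Let $m=2$ and $Q=Z$. With high probability, every action in every run has payoff at most $9\sqrt{\ln n}$ and is worse than at least $N/(2n^{40})$ other actions. In particular, for $\epsilon\le1/2$, every sequence of converged rounds leads, below the optimum, to a round with no stable point.*

The optimal payoff is $(1+o(1))\sqrt{2n\ln2}$, so the fraction that MRVF attains tends to zero. The best of $n^{41}$ uniform guesses beats every run with high probability. Initializing a round at the optimal action does not help, because that action is unstable at every threshold a run can reach.

### 5.2. More than Two Actions

If actions have weak individual effects, the breakdown is immediate for every $m$.

**Theorem 5.2.** *Let*
$$Q(u)=Z(u)+s\sum_{i=1}^n r_i(u_i),\qquad n^{13}N^{-1/2}\le s\le n^{-25}.$$
*Assume that each $r_i$ is deterministic, takes values in $[-1,1]$, and is larger at some action $u_i^\circ$ than at every other action by at least $n^{-2}$. With high probability, $S(t)\subseteq\{u^\circ\}$ simultaneously for all $t$ with $p(t)\ge1/n$, and no run has more than one action.*

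The payoff of $u^\circ$ is asymptotically standard Gaussian, like that of one blind guess. The perturbation may be exponentially small.

### 5.3. When Clipping Works

The intuition behind MRVF is correct once very few improving actions remain.

**Proposition 5.3.** *Let $m=2$ and $Q=Z$. With high probability, the optimal action is strongly stable for every $\epsilon\le1/2$ and every $t<\max Q$ that is exceeded by at most $N^{1/10}$ payoffs.*

Thus enough clipping does stabilize the optimum. By Theorem 5.1, no run reaches such a threshold.

## 6. Conclusion

Making inferior actions unstable guarantees progress only if some superior action is stable. On large random binary games, ideal QMIX has few stable points, and MRVF exhausts them long before the optimum. A guarantee for a multi-round method must therefore establish that stable points exist, or analyze rounds that do not converge.

## References

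- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Kauffman, S. and Levin, S. Towards a general theory of adaptive walks on rugged landscapes. *J. Theor. Biol.*, 1987.
- MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- Mahajan, A., Rashid, T., Samvelyan, M., and Whiteson, S. MAVEN: Multi-agent variational exploration. *NeurIPS*, 2019.
- Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- Neidhart, J., Szendro, I., and Krug, J. Adaptation in tunably rugged fitness landscapes: The rough Mount Fuji model. *Genetics*, 2014.
- Pananjady, A. and Samworth, R. Isotonic regression with unknown permutations: Statistics, computation, and adaptation. *Ann. Statist.*, 2022.
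- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Rashid, T., et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. *ICML*, 2018.
- Rashid, T., Farquhar, G., Peng, B., and Whiteson, S. Weighted QMIX. *NeurIPS*, 2020.
- Robertson, T., Wright, F. T., and Dykstra, R. L. *Order Restricted Statistical Inference*. Wiley, 1988.
- Tao, L., Wang, Y., Jing, H., Fu, J., Kang, M., Chen, S., and Zheng, N. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.
- Wan, L., et al. Greedy based value representation for optimal coordination in multi-agent reinforcement learning. *ICML*, 2022.
- Wang, J., Ren, Z., Han, B., Ye, J., and Zhang, C. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021.

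## A. Definitions and Standard Tools

Constants $c,C>0$ depend only on $m$, and $n$ is sufficiently large. When $\|Q\|_\infty\le n$, all thresholds $t\le-n$ give the same target. We may therefore assume $t\ge-n$.

Let $g_\sigma$ be the unweighted projection of $f=f_t$ onto the $\sigma$-monotone functions. The *gain* of $\sigma$ is $G_\sigma=G_\sigma(Q,t)=\|g_\sigma\|^2$. The projection $g=g_\sigma$ has the following standard properties (see Robertson et al., 1988).

- **(I1)** It is 1-Lipschitz in $f$, takes values in $[\min f,\max f]$, and satisfies $\nabla_f\|g\|^2=2g$.
- **(I2)** We have $\langle f-g,q\rangle\le0$ for monotone $q$, and $\langle f-g,\psi(g)\rangle=0$ for every function $\psi$. Hence $\|f-g\|^2=\|f\|^2-G_\sigma$, and $\|f-q\|^2\ge\|f-g\|^2+\|g-q\|^2$ for monotone $q$.
- **(I3)** The value $g(x)$ is the maximum over upper sets $A\ni x$ of the minimum over lower sets $B\ni x$ of the average of $f$ on $A\cap B$.

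We also use two Gaussian inequalities (Boucheron et al., 2013; Pisier, 1986).

- **(G1)** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(Z)\le1$ and $\Pr[|F(Z)-\mathbb EF|>a]\le2e^{-a^2/2}$.
- **(G2)** If $F$ is locally Lipschitz with polynomial growth and $k\ge2$, then $\|F-\mathbb EF\|_{L^k}\le C\sqrt k\,(\mathbb E\|\nabla F\|^k)^{1/k}$.

## B. Proofs

### B.1. Necessary Conditions for Stability

The first lemma is a form of Theorem 5.3 of Tao et al. We include a proof for the range of $\epsilon$ that we use.

**Lemma B.1.** *If $\epsilon\le1/2$ and $Q(u)\le t<\max Q$, then $u$ is not stable for $f_t$.*

*Proof.* Use the target $w=(Q-t)_+$, whose mean $\mu$ is positive. Since $\lambda\ge N$, a fit with top $u$ and value $y$ at $u$ has loss at least
$$\|w\|^2-2yN\mu+Ny^2\ge\|w\|^2-N\mu^2.$$
The fit equal to $0$ at $u$ and $\mu$ elsewhere is monotone with $u$ at the bottom. Its loss is $\|w\|^2-(N+1)\mu^2$, which is smaller. ∎

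**Lemma B.2.** *Let $Q=Z+h$, where $h$ is deterministic and $\|h\|_\infty\le\delta\le1$. Put $\kappa=2n+2\delta\sqrt N$. With probability at least $1-e^{-cn^2}$, we have $\|Q\|_\infty\le n$ and, for all orders $\sigma,\tau$ and all $t,y\in[-n,n]$,*
$$\big|\|g_\sigma\|-\|g_\tau\|\big|\le\kappa,\qquad \big|\|(g_\sigma-y)_+\|-\|(g_\tau-y)_+\|\big|\le\kappa,\qquad |G_\sigma-\mathbb EG_\sigma|\le3n^2\sqrt N.$$

*Proof.* Both norms are 1-Lipschitz in $Z$ and $\sqrt N$-Lipschitz in each of $t$ and $y$. Apply (G1) with a union bound over the $(m!)^n$ orders and a grid of mesh $1/N$. With the stated probability, $\|Q\|_\infty\le n$ and all these norms lie within $n$ of their means.

For $h=0$, the means do not depend on the order. Adding $h$ changes them by at most $\delta\sqrt N$. This gives the first two bounds. The third follows from $\|g_\sigma\|\le n\sqrt N$ and $\operatorname{Var}\|g_\sigma\|\le1$. ∎

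The next lemma gives a necessary condition for stability that does not involve $\epsilon$.

**Lemma B.3.** *Assume the event of Lemma B.2 and let $t\in[-n,n]$. Put $V=m^m(m!)^{n/m}$ and $B=2n\kappa\sqrt N+4n^2V$. If $(\sigma,q)$ minimizes $L_u$ and has top $u$, then every order $\tau$ satisfies*
$$G_\tau-G_\sigma\le4n^2\,\big|\{x:x\succeq_\tau u\}\big|+2\kappa\sqrt B+\kappa^2.$$

*Proof.* Let $y=q(u)$. We have $y\in[-n,n]$, since otherwise truncating $q$ would reduce the loss. Write $R_\tau=\|(g_\tau-y)_+\|$. Since $q\le y$, (I2) gives
$$L_u(q)\ge\|f\|^2-G_\sigma+R_\sigma^2+\lambda(y-f(u))^2.\tag{2}$$

**First, we bound $R_\sigma$.** Choose an order $\rho$ in which the components of $u$ have ranks $1,\dots,m,1,\dots,m,\dots$. At most $V$ actions lie above $u$, and at most $V$ lie below it, counting $u$ in both cases.

If $g_\rho(u)\le f(u)$, replace $g_\rho$ by $\max\{g_\rho,f(u)\}$ on the first set. Otherwise, replace it by $\min\{g_\rho,f(u)\}$ on the second. The result is monotone, is exact at $u$, and has loss at most $\|f\|^2-G_\rho+4n^2V$. Comparing with (2) gives
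$$R_\sigma^2\le G_\sigma-G_\rho+4n^2V\le B.$$

**Second, we compare with $\tau$.** By (I2), $\min\{g_\tau,y\}$ has unweighted loss $\|f\|^2-G_\tau+R_\tau^2$. Raise it to $y$ on $\{x:x\succeq_\tau u\}$. This preserves monotonicity and costs at most $4n^2$ per entry. The new fit has the same $\lambda$-term as $q$, so (2) yields
$$G_\tau-G_\sigma\le4n^2|\{x:x\succeq_\tau u\}|+R_\tau^2-R_\sigma^2.$$
The claim follows from $R_\tau\le R_\sigma+\kappa$. ∎

### B.2. Response of the Gain to Perturbations

**Lemma B.4.** *Fix $\sigma$, thresholds $t,t'\in[-n,n]$ and a function $h$ such that $|t-t'|\le\eta$ and $\|h\|_\infty\le\eta$, where $N^{-1/2}\le\eta\le1$. Then $D=G_\sigma(Z+h,t')-G_\sigma(Z,t)$ satisfies*
$$\Pr\big[|D-\mathbb ED|>n^2\sqrt{\eta N}\big]\le(C/\sqrt n)^n.$$

*Proof.* Almost everywhere, $\partial G_\sigma(Q,t)/\partial Q(x)=2g_\sigma(x)\mathbf 1\{Q(x)>t\}$. By (I1),
$$\|\nabla D\|\le2\eta\sqrt N+2\|\max\{Z,t\}\|_\infty\sqrt K,\qquad K=|\{x:|Z(x)-t|\le2\eta\}|.$$
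The sup-norm has $L^{2n}$-norm $O(n)$. The variable $K$ is binomial with mean at most $2\eta N$, so $\|K\|_{L^n}=O(\eta N+n)=O(\eta N)$. Now (G2) gives $\|D-\mathbb ED\|_{L^n}=O(n^{3/2}\sqrt{\eta N})$. Apply Markov's inequality to the $n$th power. ∎

The main estimate shows that the expected gain responds to a small additive perturbation, even after clipping.

**Lemma B.5.** *Let $-n\le t\le n^{1/8}$, $p=p(t)$ and $\alpha=p^3/n^5$. There are numbers $a_1\ge\dots\ge a_m$ with $a_1-a_2\ge\alpha N$ for which the following holds. If $h(x)=\sum_ih_i(x_i)$ and $\|h\|_\infty\le\delta\le1$, then for every $\sigma$,*
$$\mathbb EG_\sigma(Z+h,t)-\mathbb EG_\sigma(Z,t)=\sum_i\sum_{b}h_i(b)\,a_{\sigma_i(b)}+O(nN\delta^2),\tag{3}$$
*where $\sigma_i(b)$ is the rank of action $b$ of agent $i$.*

*Proof.* Let $g$ be the $\sigma$-monotone projection of $f=\max\{Z,t\}$. Define the mean gradient
$$\varphi(x)=2\,\mathbb E\big[g(x)\mathbf 1\{Z(x)>t\}\big].$$
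It is a symmetric function of the ranks of the components of $x$. Let $a_k$ be its sum over the joint actions in which a given agent has rank $k$. The double sum in (3) is then $\langle\varphi,h\rangle$.

Along the segment from $Z$ to $Z+h$, the derivative of $G_\sigma$ in direction $h$ differs from its initial value by at most
$$2N\delta^2+2\delta\|f\|_\infty\,|\{x:|Z(x)-t|\le\delta\}|.$$
For each $x$, the event $|Z(x)-t|\le\delta$ has probability at most $\delta$, and conditionally on it $\mathbb E\|f\|_\infty=O(n)$. This proves (3). It remains to prove the inequalities for the $a_k$.

**Step 1: $\varphi$ is monotone.** Let $x'\succ_\sigma x$. On the event $Z(x)>t\ge Z(x')$, swap these two entries of $Z$. The swap cannot lower the average of $f$ on any set containing $x'$, so by (I3) it cannot lower $g(x')$. Since it preserves the Gaussian measure,
$$\mathbb E[g(x')\mathbf 1\{Z(x')>t\}]\ge\mathbb E[g(x')\mathbf 1\{Z(x)>t\}].$$
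Therefore
$$\varphi(x')-\varphi(x)\ge2\,\mathbb E\big[(g(x')-g(x))\mathbf 1\{Z(x)>t\}\big]\ge0.\tag{4}$$
In particular, $a_1\ge\dots\ge a_m$.

**Step 2: $a_1-a_2$ controls the variation of $g$.** Partition $\mathcal U$ into $(m-1)^n$ binary cubes by merging ranks 1 and 2 for each agent. Let $\Pi$ average a function over each cube. The sum of the differences of $\varphi$ across all cube edges equals $n(a_1-a_2)$.

All but an $e^{-cn}$ fraction of the actions lie in cubes of dimension $d\ge n/m$. Fix such a cube. Layer $k$ consists of its points with $k$ components of rank 2. Let $\varphi_k$ and $\gamma_k$ be the values of $\varphi$ and $\mathbb Eg$ on this layer. There are $e_k=d\binom{d-1}k$ edges from layer $k$ to layer $k+1$.

Put $J=\lceil n^{1/3}\rceil$ and suppose $|k-d/2|\le n^{2/3}$. Take an edge $x'\succ x$ from layer $k$ to layer $k+1$. At least $2^J$ points $w$ of layer $k+J+1$ lie below $x$. The fraction $F$ of them with $Z(w)>t$ has mean $p$ and variance at most $2^{-J}$. Average (4) over the pairs $(x',w)$ and use $g(w)\le g(x)$. With Cauchy–Schwarz, this gives
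$$\varphi_k-\varphi_{k+J+1}\ge2\,\mathbb E[(g(x')-g(x))F]\ge2p(\gamma_k-\gamma_{k+1})-O(n2^{-J/2}).$$

For these $k$, we have $e_{k+i}\ge ce_k$ whenever $0\le i\le J$, because consecutive ratios are $1+O(n^{-1/3})$. The other values of $k$ account for a fraction at most $e^{-cn^{1/3}}$ of the edges. Multiplying by $e_k$ and summing yields
$$\sum_ke_k(\varphi_k-\varphi_{k+1})\ge\frac{cp}J\sum_ke_k(\gamma_k-\gamma_{k+1})-2^de^{-cn^{1/3}}.$$

On a cube, the sum of the absolute edge differences of $g$ is at least $\sum_x|g(x)-\Pi g(x)|$. This follows by joining two independent uniform points one coordinate at a time. Summing over cubes, we obtain
$$n(a_1-a_2)\ge\frac{cp}J\,\mathbb E\|g-\Pi g\|_1-Ne^{-cn^{1/3}}.\tag{5}$$

**Step 3: $g$ does vary.** Let $\mu=\mathbb Ef(x)$. Some level set $W$ of the sum of ranks has at least $N/(mn)$ points. Let $A$ contain all points with a smaller rank sum, together with those $x\in W$ for which $f(x)>\mu$. This is an upper set, so (I2) gives
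$$\sqrt N\,\mathbb E\|g-\mu\|\ge\mathbb E\sum_{x\in A}(f(x)-\mu)=|W|\,\mathbb E(f(x)-\mu)_+.$$
For an independent copy $f'(x)$ of $f(x)$,
$$\mathbb E(f(x)-\mu)_+\ge\tfrac14\mathbb E|f(x)-f'(x)|\ge\tfrac18\mathbb E(Z(x)-t_+)_+\ge\frac{cp}{1+t_+}.$$
Hence $\mathbb E\|g-\mu\|^2\ge cNp^2n^{-9/4}$. On the other hand, (I2) gives
$$\|g-\mu\|^2=\langle f-\mu,g-\mu\rangle\le\|f-\mu\|_\infty\|g-\Pi g\|_1+\|\Pi(f-\mu)\|\,\|g-\mu\|.$$

We have $\mathbb E\|\Pi(f-\mu)\|^2\le(m-1)^n$ and $\mathbb E\|g-\mu\|^2\le N$, so the last term has expectation at most $Ne^{-cn}$. The event $\|f-\mu\|_\infty>n$ contributes at most $e^{-cn^2}$ to the expectation of the other term. Since $p\ge e^{-n^{1/4}}$, it follows that
$$\mathbb E\|g-\Pi g\|_1\ge cNp^2n^{-13/4}.$$
Substituting in (5) gives $a_1-a_2\ge cNp^3n^{-55/12}\ge\alpha N$. ∎

### B.3. Theorem on a Single Round

In this subsection and the next, $m=2$ and $Q=Z$. Identify $\mathcal U$ with $\{\pm1\}^n$ and each order with its top. For $1\le j\le n^{1/3}$, define the *peaks* and the *candidates with slack $\Delta$* by
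$$\begin{aligned}
\mathcal P(t)&=\{u:\ G_u>G_z\text{ for all }z\ne u\text{ with }u\cdot z>j\},\\
\mathcal C(t,\Delta)&=\{u:\ G_u\ge G_z-\Delta\text{ for all }z\text{ with }u\cdot z>j\}.
\end{aligned}$$

In the order $z$, the set $\{x:x\succeq_zu\}$ has $2^{(n-u\cdot z)/2}$ elements. Moreover, $2\kappa\sqrt B+\kappa^2=O(n^2N^{1/4})$ when $h=0$. On the event of Lemma B.2, Lemma B.3 therefore gives
$$S(t)\subseteq\mathcal C(t,\Delta_j)\quad\text{for all }t\in[-n,n],\qquad\Delta_j=5n^22^{-j/2}\sqrt N.\tag{6}$$

We will use the following consequence of (I1). If $Z,Z'\in[-n,n]^{\mathcal U}$ differ in $k$ entries, then
$$|G_z(Z,t)-G_z(Z',t)|\le4n^2k\quad\text{for all }z\text{ and all }t\in[-n,n].\tag{7}$$

**Lemma B.6.** *Distinct peaks satisfy $u\cdot v\le j$, and $|\mathcal P(t)|\le8nj$.*

*Proof.* If $u\cdot v>j$, each of the two peaks would have a larger gain than the other. For the size bound, we recall the classical polynomial argument.

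Let $X=u\cdot v$ for independent uniform peaks $u,v$. Then $\mathbb EX^k=\|\mathbb Eu^{\otimes k}\|^2\ge0$, and $\mathbb EX^2\ge n$. Put $H(X)=(X-j)(X+n/j)^2$. Its nonconstant coefficients are nonnegative, so
$$\mathbb EH(X)\ge(2n/j-j)n-n^2/j\ge n^2/(2j).$$
Also $H(X)\le0$ unless $u=v$, and $H(n)\le4n^3$. Thus $\mathbb EH(X)\le4n^3/|\mathcal P(t)|$. ∎

**Lemma B.7.** *Let $t$ and $\alpha$ be as in Lemma B.5, and let $N^{-1/10}\le\theta\le1/n$. Then*
$$\mathbb E\,\big|\mathcal C(t,\theta\alpha\sqrt N)\setminus\mathcal P(t)\big|=O(\theta n^2j).$$

*Proof.* Fix $u$ and put $h(x)=\theta(u\cdot x)/\sqrt N$. Then $\|h\|_\infty\le N^{-1/2}$ and $\|h\|^2=\theta^2n$.

By Lemma B.5, replacing $Z$ by $Z+h$ increases the mean of $G_u-G_z$ by at least $2\theta\alpha\sqrt N-O(n)$ for each $z\ne u$. By Lemma B.4, outside an event of probability $N^{-3}$, every such increase is within $2n^2N^{1/4}$ of its mean. It then exceeds $\theta\alpha\sqrt N$. Outside this event, if $u$ is a candidate for $Z$, it is a peak for $Z+h$.

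The density of the law of $Z+h$ relative to that of $Z$, at a point $Y$, is $\exp(\langle h,Y\rangle-\|h\|^2/2)$. This is at most $e^{4\theta n}$ unless $\langle h,Y\rangle>4\theta n$. Under the shifted law, that exception has probability at most $e^{-9n/2}$. Therefore
$$\Pr[u\in\mathcal C(t,\theta\alpha\sqrt N)]\le e^{4\theta n}\Pr[u\in\mathcal P(t)]+2N^{-3}.$$
Every peak is a candidate. Sum over $u$, subtract $\mathbb E|\mathcal P(t)|$, and apply Lemma B.6. ∎

**Proof of Theorem 4.1.** Take $j=24\log_2(n/p)$ and $\theta=n^{-4}$. Then $j\le n^{1/3}$ and $2\Delta_j\le\theta\alpha\sqrt N$. By Lemma B.7, $\mathcal C(t,2\Delta_j)=\mathcal P(t)$ with high probability. Part 1 follows from (6) and Lemma B.6.

For part 2, fix $u$ and obtain $Z'$ by resampling $Z(u)$. By (6) and (7), outside an event of probability $e^{-cn^2}$, membership $u\in S(t)$ implies that $u\in\mathcal C(t,2\Delta_j)$ for $Z'$. The latter event is independent of $Z(u)$. Summing over $u$ bounds the expected number of improving stable points by
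$$p\,\mathbb E|\mathcal C(t,2\Delta_j)|+Ne^{-cn^2}=O(pnj).$$
The final assertion follows from Lemma B.1, since then $p\le n^{-3/2}$ and $t<\max Z$ with high probability. ∎

### B.4. Theorem on All Runs

**Proof of Theorem 5.1.** Take $j=n^{1/3}$, so that $|\mathcal P(t)|\le8n^{4/3}\le n^2$. Define $t_0<t_1$ by $p(t_0)=n^{-3}$ and $p(t_1)=n^{-40}$. We show that no run passes $t_1$.

**First, we confine all stable points at thresholds up to $t_0$.** Choose a grid of mesh at most $n^{-35}$ in $[-n,t_0]$, with at most $2n^{36}$ points. Put $\Delta=n^{-15}\sqrt N/3$. For $\ell=1,2,3$, let $\mathcal K_\ell$ be the union of $\mathcal C(t,\ell\Delta)$ over the grid.

Here $\alpha\ge n^{-14}$, so Lemmas B.6 and B.7 with $\theta=1/n$ give $\mathbb E|\mathcal K_3|\le n^{38}$. Thus $|\mathcal K_3|\le n^{39}$ with high probability.

Apply Lemma B.4 with $h=0$ and $\eta=n^{-35}$ to every order and every threshold in a finer grid of mesh $1/N$, paired with its nearest coarse grid point. The mean increments are the same for all orders. Between fine grid points, each gain changes by at most $2n$. With high probability, rounding any $t\in[-n,t_0]$ to the coarse grid therefore changes every $G_u-G_z$ by $O(n^{-15.5}\sqrt N)$.

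This error and $\Delta_j$ are both $o(\Delta)$. So, with high probability, (6) holds, $\|Z\|_\infty\le n$, and
$$\bigcup_{t\le t_0}S(t)\subseteq\mathcal K_1,\qquad|\mathcal K_3|\le n^{39}.\tag{8}$$

**Second, we show that runs die out above $t_0$.** Call a threshold $t$ *crowded* if $|\mathcal C(t,3\Delta_j)|>n^2$. Suppose that the event just described holds and that some run passes $t_1$.

Let $v_1$ be its first action with payoff above $t_0$. Follow the subsequent actions $v_2,v_3,\dots$ until the first index $k$ at which one of these conditions holds:

- **(a)** $Z(v_k)>t_1$;
- **(b)** $Z(v_k)\in(t_0,t_1]$ is crowded;
- **(c)** $k=41$.

We bound the expected number of such tuples. For a fixed tuple of distinct actions, put $s_i=Z(v_i)$ and obtain $Z'$ by resampling these $k$ entries. Then $Z',s_1,\dots,s_k$ are independent, and their joint law does not depend on the tuple.

The resampled entries lie in $[-n,n]$ except with probability $e^{-cn^2}$. This is negligible even after summing over all tuples. By (6)–(8), the following conditions hold, with every set now computed from $Z'$:

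1. $v_1\in\mathcal K_2$ and $|\mathcal K_2|\le n^{39}$.
2. For $i<k$, we have $s_i>t_0$, $v_{i+1}\in\mathcal C(s_i,2\Delta_j)$ and $|\mathcal C(s_i,2\Delta_j)|\le n^2$.
3. In case (a), $s_k>t_1$. In case (b), $s_k\in(t_0,t_1]$ and $|\mathcal C(s_k,4\Delta_j)|>n^2$.

Given $Z'$ and $s_1,\dots,s_k$, at most $n^{39}n^{2(k-1)}$ tuples satisfy the first two conditions. The events $s_i>t_0$ for $i<k$ are independent of each other and of the third condition. If the third condition has probability $\pi$, the expected count is therefore at most
$$n^{39}(n^2\cdot n^{-3})^{k-1}\pi=n^{40-k}\pi.$$

In case (a), $\pi=n^{-40}$. In case (c), $k=41$ and $\pi\le1$. In case (b), some candidate is not a peak. Conditioning on $s_k$ and applying Lemma B.7 with $\theta=4\Delta_j/(\alpha\sqrt N)$ gives $\pi\le n^C2^{-j/2}$. Summing over the three cases and $k\le41$ gives $O(1/n)$.

Thus, with high probability, no run passes $t_1\le\sqrt{80\ln n}$. The number of payoffs above $t_1$ is binomial with mean $Nn^{-40}$, and it exceeds half its mean with high probability. Finally, for $\epsilon\le1/2$, Lemma B.1 shows that any stable point of the next round would extend the run. Runs are finite, so a round without a stable point must occur. ∎

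### B.5. Theorem on Weak Main Effects

**Proof of Theorem 5.2.** Work on the event of Lemma B.2 with $\delta=sn$. Let $t\ge-n$ satisfy $p(t)\ge1/n$, so that $\alpha\ge n^{-8}$.

**Assume for a contradiction** that $u\in S(t)$ and $u_i\ne u_i^\circ$ for some $i$. Let $\sigma$ be a minimizing order with top $u$. Obtain $\tau$ by swapping $u_i$ and $u_i^\circ$ in agent $i$'s ranking.

The mean gain for the unperturbed payoff does not depend on the order. Hence Lemmas B.5 and B.2 give
$$G_\tau-G_\sigma\ge sn^{-2}\alpha N-O(n^3s^2N)-6n^2\sqrt N\ge(1-o(1))\,sNn^{-10}.$$

On the other hand, $|\{x:x\succeq_\tau u\}|\le m$. We have $\kappa\le4sn\sqrt N$. Since $(m!)^{1/m}<m$, we also have $V\le Ne^{-cn}$, so $B=O(n^{-23}N)$. Lemma B.3 now gives $G_\tau-G_\sigma=O(sNn^{-10.5})$, a contradiction.

All these estimates are uniform in $t$, which proves the inclusion. Any run must therefore start at $u^\circ$. Since $Q(u^\circ)=Z(u^\circ)+o(1)$, we have $p(Q(u^\circ))\ge1/n$ with high probability. The second round then has no improving stable point. ∎

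### B.6. Stability after Heavy Clipping

**Proof of Proposition 5.3.** Let $u^*$ be optimal. The positions of the $\lfloor N^{1/10}\rfloor$ largest payoffs are uniformly random. By Hoeffding's inequality, with probability $1-O(N^{1/10}e^{-n/8})=1-o(1)$, all of them other than $u^*$ have distance at least $n/4$ from $u^*$.

Scale $w=(Q-t)_+$ so that $w(u^*)=1$. The indicator of $u^*$ is a monotone fit with loss $\|w\|^2-1$. Consider a fit $q$ whose top $z$ has distance $d\ge1$ from $u^*$. We may assume $q\ge0$, since taking the positive part cannot increase the loss. Put $y=q(u^*)$ and $b=2^d$.

Monotonicity gives $\|q\|^2\ge by^2$ and $q(v)\le2^{-\operatorname{dist}(z,v)/2}\|q\|$ for every $v$. Hence
$$\langle w,q\rangle\le y+\beta\sqrt b\,\|q\|,\qquad\beta=N^{1/10}2^{-n/8}=o(1).$$
Let $a=7b/8$, so that $\lambda\ge N\ge a$. Using $2\beta\sqrt b\|q\|\le8\beta^2b+\|q\|^2/8$, we get
$$\begin{aligned}
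\|w\|^2-L_{u^*}(q)&\le2y-ay^2-a(y-1)^2+8\beta^2b\\
&\le1+\frac1{2a}-\frac a2+8\beta^2b\\
&\le1-\frac b4+8\beta^2b<1.
\end{aligned}$$
Thus every minimizer has top $u^*$. ∎

## C. Limitations

The results concern the ideal QMIX model in which the guarantee of MRVF is stated. They are asymptotic, and the exponents are not optimized. They make no prediction for the small or structured benchmarks of Tao et al., and we report no experiments.

An implementation may also accept a greedy action that has not converged. Our bounds do not cover such actions, and neither does the stable-point argument for MRVF.

For $m\ge3$, Theorem 5.2 requires weak main effects. Whether Theorem 5.1 extends to purely independent payoffs with three or more actions remains open.
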